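# A Square-Root Law and a Cube-Root Law for Coordinated Partial Diffusion LMS over Ideal and Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—A node running partial-diffusion least mean square (PDLMS) receives $L$ of the $M$ entries of each neighbor's estimate and fills in the rest with its own. This paper determines how much can be gained by letting the received entries correct the missing ones. We treat linear memoryless combination steps with symmetric weights, selection and gain matrices common to all nodes, and identically distributed data with regressor covariance $R$. Performance is the excess of the network mean square deviation (MSD) over centralized LMS. For ideal links, small step-sizes and reconstructions that agree with the received values, the optimal excess is that of sequential PDLMS with $M$ replaced by $M_e=(\operatorname{tr}R^{1/2})^2/\operatorname{tr}R$, up to a relative error of order $L/M_e$. The lower bound allows arbitrary time-varying linear projections. Among such schemes drawn independently and identically over time, plain entries are optimal to the same order, and exactly so for $L=1$. For noisy links, equally frequent entries and arbitrary gains, we let the step-size $\mu$ and then the link noise variance $\sigma_c^2$ tend to zero. The optimal excess is then an explicit constant times $\mu(\sigma_c^2M/L)^{1/3}\operatorname{tr}R^{1/3}$, so it decreases as more entries are sent.

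**Index Terms**—Adaptive networks, correlated regressors, lower bounds, noisy links, partial diffusion.

## I. INTRODUCTION

We study a network whose nodes estimate a common parameter vector from streaming data. In a diffusion strategy, every node alternates a local LMS update with an averaging of its neighbors' estimates [1], [2]. With full and error-free exchange, the network comes close to a centralized filter that sees all the data.

Real links perturb the exchanged estimates. The resulting loss is analyzed in [3], [4], and [4] proposes noise-aware scalar combination weights. For decaying step-sizes, [5] controls link noise by letting the weights decay as well.

Links are also costly to use. Their load can be lowered by sending random projections [6], coordinates in a Krylov subspace [7], or a subset of the entries [8]. The last method is PDLMS.

Our starting point is the analysis of PDLMS over noisy links by Vahidpour, Rastegarnia, Khalili, Bazzi and Sanei [9]. They identify the missing entries as the central difficulty and resolve it, as in [8], by substituting the receiver's own entries. They report that the MSD falls with $L$ over ideal links and rises with $L$ over noisy links. These conclusions concern one combination rule. We ask what the best rule achieves. Under the assumptions of Section III, the contributions are as follows.

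(i) We bound the excess MSD from below for every linear compression, every data-independent schedule and every linear completion of the missing part (Theorem 1). The bound holds at any link noise level. For ideal links and small step-sizes it is attained to leading order when $L\ll M_e$, including its dependence on the graph (Theorem 2).

(ii) We find the corresponding limit for schemes that are independent and identically distributed (i.i.d.) over time, and attain it by sending plain entries (Theorem 3).

(iii) For noisy links and equally frequent entries, we find the optimum over all time-varying matrix gains, to leading order in the step-size and then the link noise (Theorem 4). A gain proportional to $R^{2/3}$ attains it.

The closest earlier lower bounds concern remote monitoring. For independent sources, optimal update rates follow a square-root rule [10], [11]. For correlated random walks, Ramakanth, Tripathi and Modiano [12, Thm. 3] place the optimal error between two such expressions, one in the conditional variances and one in the marginal variances. These can be arbitrarily far apart. See also [13] for scheduling in that setting.

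Monitoring corresponds to a complete graph with uniform weights and ideal links, where a Kalman gain is optimal. On a general graph, a transmission removes only part of the disagreement, and one gain must serve modes that contract at different rates. Over noisy links, the same gain also injects noise into the network average. Our proofs handle these two effects with matrix potentials.

The update in Theorem 3 is a sketch-and-project step [14], with diagonal-proportional sampling as in [14], [15]. Square roots of curvature matrices were used for gradient sparsification in [16]. Taking the gain of the same order as the step-size, as in Theorem 4, follows [5].

Section II defines the algorithms and Section III proves the bounds. Section IV compares them with PDLMS, Section V gives examples, and Section VI concludes.

### A. Notation

All quantities are real. Regressors are rows and other vectors are columns. We write $\preceq$ for the semidefinite order, $\|\cdot\|_F$ for the Frobenius norm and $\{x\}$ for the fractional part of $x$. The eigenvalues of $R$ are $\lambda_j$, and

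$$S=R^{1/2},\qquad A=\operatorname{tr}S,\qquad M_e=A^2/\operatorname{tr}R\in[1,M].$$

## II. PARTIAL DIFFUSION WITH A MATRIX COMBINATION GAIN

Each of $N\ge2$ nodes observes $d_{k,i}=u_{k,i}w^o+v_{k,i}$ at times $i\ge1$, where $w^o\in\mathbb R^M$ is unknown. The benchmark is centralized LMS:

$$w^c_i=w^c_{i-1}+\frac\mu N\sum_k u_{k,i}^T(d_{k,i}-u_{k,i}w^c_{i-1}).\tag{1}$$

### A. Diffusion Adaptation with Partial, Noisy Exchange

We consider the adapt-then-combine strategies

$$\psi_{k,i}=w_{k,i-1}+\mu u_{k,i}^T(d_{k,i}-u_{k,i}w_{k,i-1}),\tag{2}$$

$$w_{k,i}=\psi_{k,i}+G_i\sum_{l\ne k}c_{lk}\big(H_i\psi_{l,i}+n_{lk,i}-H_i\psi_{k,i}\big).\tag{3}$$

The $L_i\times M$ matrix $H_i$ determines what is sent, $n_{lk,i}$ is link noise, and $G_i$ is an $M\times L_i$ gain. The weight $c_{lk}$ vanishes unless $l$ is a neighbor of $k$.

A *scheme* is a sequence $(G_i,H_i)$ common to all nodes. It may be random and may depend on $\mu$, $R$ and the other statistics, but it is independent of the data and link noise. Its *load* is $\limsup_T T^{-1}\sum_{i\le T}\mathbb EL_i$. We write $B_i=G_iH_i$.

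### B. Completion of the Missing Entries

Step (3) averages the reconstructions

$$\psi_{k,i}+G_i(H_i\psi_{l,i}+n_{lk,i}-H_i\psi_{k,i})$$

of the neighbors' estimates. A reconstruction agrees with the received numbers when

$$H_iG_i=I.\tag{4}$$

A scheme satisfying (4) is a *completion scheme*. Its $B_i$ is an idempotent of rank $L_i$. PDLMS is the case in which $H_i$ consists of distinct rows of the identity and $G_i=H_i^T$.

### C. Entry Selection Methods

We call a selection *balanced with rate* $\rho>0$ if:

- each $H_i$ consists of distinct rows of the identity;
- the $H_i$ are independent and their laws are periodic in $i$;
- $\mathbb EH_i^TH_i$ averages to $\rho I$ over a period.

The sequential method of [9] is balanced. So is its stochastic method when the nodes share the random draw. For both, $\rho=L/M$ if $L$ divides $M$. Selections that differ between nodes are not covered in this paper.

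## III. PERFORMANCE ANALYSIS

**Assumptions.**

(i) The regressors are i.i.d. over nodes and time, with zero mean, covariance $R\succ0$ and finite fourth moments.

(ii) The noises $v_{k,i}$ and $n_{lk,i}$ have zero mean and (co)variances $\sigma_v^2>0$ and $\sigma_c^2I$. They are independent of one another, over all indices, and of the regressors.

(iii) The matrix $C=[c_{lk}]$ is symmetric and stochastic, with eigenvalues $1=\nu_1>\nu_2\ge\dots\ge\nu_N>-1$.

(iv) We have $0<\mu<1/\lambda_{\max}$, and the recursions start at $w^o$.

Homogeneous statistics are also assumed in [9, Sec. IV]. The starting point only removes a transient, as the Remark below explains.

Write $\tilde w=w^o-w$. The excess MSD and its normalized version are

$$\Delta=\limsup_{T\to\infty}\frac1T\sum_{i=1}^T\Big(\frac1N\sum_k\mathbb E\|\tilde w_{k,i}\|^2-\mathbb E\|\tilde w^c_i\|^2\Big),\qquad J=\frac{\Delta}{\mu^2\sigma_v^2\operatorname{tr}R}.$$

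Put $a_n=1-\nu_n$ and $\theta=1-1/N$. The graph enters through

$$\Gamma=\frac1{2N}\sum_{n\ge2}\frac{1+\nu_n^2}{1-\nu_n^2},\qquad \Gamma_s=\frac1N\sum_{n\ge2}\frac1{1-\nu_n^2}=\Gamma+\frac\theta2,\qquad K=\frac1N\sum_{n\ge2}\frac1{a_n}.$$

Note that $\Gamma\ge\theta/2$.

### A. Variance Relation

Let $F=I-\mu R$ and $Q=\mu^2\sigma_v^2R$. Let $U$ be an orthogonal matrix of eigenvectors of $C$, with $U_{k1}=N^{-1/2}$. Set

$$h_n=\sigma_c^2\sum_kU_{kn}^2\sum_{l\ne k}c_{lk}^2,\qquad h=h_1=\frac1N\sum_nh_n.$$

Starting from $X_{n,0}=0$, define

$$X_{1,i}=FX_{1,i-1}F+hG_iG_i^T,\tag{5}$$

$$X_{n,i}=(I-a_nB_i)(FX_{n,i-1}F+Q)(I-a_nB_i)^T+h_nG_iG_i^T,\quad n\ge2.\tag{6}$$

Recursion (5) describes link noise in the network average, and (6) describes disagreement between nodes. Let

$$\Delta^0=\limsup_T\frac1{NT}\sum_{i\le T}\sum_n\mathbb E\operatorname{tr}X_{n,i}.$$

**Lemma 1 (Variance Relation).** *Every scheme has $\Delta\ge\Delta^0$. Suppose the pairs $(G_i,H_i)$ are independent over time and $\sup_i\sum_n\mathbb E\operatorname{tr}X_{n,i}=O(\mu)$ as $\mu\to0$. Then $\Delta=(1+O(\mu))\Delta^0$.*

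*Proof:* Assume first that the pairs are independent over time, which includes deterministic schemes. Step (2) reads $\tilde\psi_{k,i}=F\tilde w_{k,i-1}+s_{k,i}$, where

$$s_{k,i}=\mu(R-u_{k,i}^Tu_{k,i})\tilde w_{k,i-1}-\mu u_{k,i}^Tv_{k,i}.$$

Given the past, these vectors have zero mean and are independent across nodes. Their covariances are $Q+\mu^2\mathcal T(\Pi_{k,i-1})$, where

$$\Pi_{k,i}=\mathbb E\tilde w_{k,i}\tilde w_{k,i}^T,\qquad \mathcal T(\Pi)=\mathbb E[(u^Tu-R)\Pi(u^Tu-R)].$$

By Assumption (i), there is a constant $b_0$ such that $0\preceq\mathcal T(\Pi)\preceq b_0(\operatorname{tr}\Pi)R$ for all $\Pi\succeq0$.

Let $\Xi_{n,i}$ be the second moment of $\sum_kU_{kn}\tilde w_{k,i}$, so that $\sum_n\Xi_{n,i}=\sum_k\Pi_{k,i}$. For every $n\ge1$, it obeys the expectation of (6) with $Q$ replaced by $Q+\mu^2\sum_kU_{kn}^2\mathcal T(\Pi_{k,i-1})$. Hence $\Xi_{n,i}\succeq\mathbb EX_{n,i}$ for $n\ge2$.

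The second moment of $\sqrt N\tilde w^c_i$ obeys $\Xi^c_i=F\Xi^c_{i-1}F+Q+\frac{\mu^2}N\mathcal T(\Xi^c_{i-1})$. Thus $\Upsilon_i=\Xi_{1,i}-\Xi_i^c-\mathbb EX_{1,i}$ satisfies

$$\Upsilon_i=F\Upsilon_{i-1}F+\frac{\mu^2}N\mathcal T\Big(\Upsilon_{i-1}+\mathbb EX_{1,i-1}+\sum_{n\ge2}\Xi_{n,i-1}\Big).\tag{7}$$

So $\Upsilon_i\succeq0$, which gives $\Delta\ge\Delta^0$. For a general random scheme, apply these inequalities at each time conditionally on the scheme, and take expectations.

For the second claim, suppose that all $s_{k,t}$ with $t\le i$ have covariance at most $(1+\epsilon)Q$, where $\epsilon\le1$. Then

$$\Xi_{n,i}\preceq(1+\epsilon)\mathbb EX_{n,i}\quad(n\ge2),\qquad \Xi_{1,i}\preceq2Q(I-F^2)^{-1}+\mathbb EX_{1,i}.$$

Therefore $\sum_k\operatorname{tr}\Pi_{k,i}\le b_1\mu$ for a constant $b_1$. With $\epsilon=b_0b_1\mu/\sigma_v^2$ and $\mu$ small, the supposition extends to time $i+1$, and so it holds at all times. Now (7) gives, for small $\mu$,

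$$\operatorname{tr}\Upsilon_i\le(1-\mu\lambda_{\min})\operatorname{tr}\Upsilon_{i-1}+O(\mu^2)\sum_n\mathbb E\operatorname{tr}X_{n,i-1}.$$

The time average of $\operatorname{tr}\Upsilon_i$ is thus $O(\mu)\Delta^0$. ∎

*Remark.* Another starting point adds a positive semidefinite term to the network's second moments. The lower bounds therefore persist whenever (1) is mean-square stable. For the schemes constructed below, the second moment $\Sigma_i$ of the stacked $\tilde\psi_{k,i}$ satisfies $\Sigma_i\preceq b(I\otimes Q)$ for some $b$. It also satisfies $\Sigma_{i+1}\succeq\mathcal L_i(\Sigma_i)+I\otimes Q$, where the positive linear map $\mathcal L_i$ propagates initial conditions. Hence $\mathcal L_i(\Sigma_i)\preceq(1-1/b)\Sigma_{i+1}$, and the starting point is forgotten geometrically.

### B. Completion Schemes with Arbitrary Schedules

Dropping the link noise from (6) can only decrease $X_{n,i}$. After division by $\mu^2\sigma_v^2$, a mode with eigenvalue $\nu=1-a$ then obeys

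$$X_i=(I-aB_i)(FX_{i-1}F+R)(I-aB_i)^T.\tag{8}$$

An oblique $B_i$ can shrink some eigenvalues of this matrix and enlarge others. We control it through two facts: $I-aB_i$ differs from the identity by a matrix of rank $L_i$, and its determinant is $\nu^{L_i}$.

**Theorem 1 (Lower Bound).** *Let $t_n=(1-\nu_n^2)/(1+\nu_n^2)$ and $\delta=-\log\det F$. Under Assumptions (i)–(iv) and for any $\sigma_c\ge0$, every completion scheme of load at most $L>0$ satisfies*

$$\Delta\ge\frac{\mu^2\sigma_v^2}{2N}\sum_{n\ge2}\left[\frac{(\operatorname{tr}R^{1/2})^2}{Lt_n+\delta}-\operatorname{tr}R\right].\tag{9}$$

*In particular, $J\ge\Gamma M_e/L-\theta/2-O(\mu)$ as $\mu\to0$, uniformly over these schemes.*

*Proof:* Fix a mode and a realization of the scheme, and write $t=t_n$. In (8), put $Y_i=S^{-1/2}X_iS^{-1/2}$. Then $\operatorname{tr}X_i=\operatorname{tr}(SY_i)$ and

$$Y_i^-:=FY_{i-1}F+S,\qquad Y_i=\Phi_iY_i^-\Phi_i^T,\qquad \Phi_i=S^{-1/2}(I-aB_i)S^{1/2}.$$

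For $\gamma>0$, let $\beta=\gamma^2\nu^2/(1+\nu^2)^2$ and define

$$\chi(y)=\int_0^y(\gamma-s-\beta/s)_+\,ds,\qquad \varphi(y)=\chi(y)+\beta\log y,\qquad V(Y)=\operatorname{tr}\varphi(Y).$$

All logarithmic terms are omitted if $\nu=0$. If $\nu\neq0$, then $Y_i\succ0$ for $i\ge1$. The function $\varphi$ is continuously differentiable, with

$$\varphi'(y)=\max(\gamma-y,\beta/y),\qquad 0\le y\varphi'(y)\le\gamma^2/4.\tag{10}$$

The integrand of $\chi$ is positive exactly between $\gamma\nu^2/(1+\nu^2)$ and $\gamma/(1+\nu^2)$. So $\chi$ increases from $0$ to $\chi_\infty=\gamma^2t/2+\beta\log\nu^2$. We follow $V$ through one iteration.

*Combination.* The quadratic forms of $Y_i$ and $Y_i^-$ agree on $\ker(\Phi_i^T-I)$, which has codimension $L_i$. By the Courant–Fischer theorem, the $j$th largest eigenvalue of $Y_i$ is at least the $(j+L_i)$th largest of $Y_i^-$. Hence $\operatorname{tr}\chi$ falls by at most $L_i\chi_\infty$. The term $\beta\log\det$ changes by exactly $\beta L_i\log\nu^2$. The first decrease is at most $L_i(\gamma^2t/2+\beta\log\nu^2)$ and the second equals $-L_i\beta\log\nu^2$, so

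$$V(Y_i)\ge V(Y_i^-)-\gamma^2tL_i/2.\tag{11}$$

*Contraction.* Along the path $Y(s)=F^sY_iF^s$, $0\le s\le1$, the derivative of $V$ is $2\operatorname{tr}[(\log F)Y(s)\varphi'(Y(s))]$. By (10),

$$V(FY_iF)\ge V(Y_i)-\gamma^2\delta/2.\tag{12}$$

*Gradient noise.* Along the path $FY_iF+sS$, the derivative of $V$ is at least $\operatorname{tr}[S(\gamma I-FY_iF-sS)]$, again by (10). Also $\operatorname{tr}(SFY_iF)=\operatorname{tr}(FX_iF)\le\operatorname{tr}X_i$. Integration gives

$$V(Y_{i+1}^-)\ge V(FY_iF)+\gamma A-\operatorname{tr}X_i-\tfrac12\operatorname{tr}R.\tag{13}$$

Sum (11)–(13) over $i\le T$. Since $\varphi$ grows at most logarithmically, for every $\epsilon>0$ we have $V(Y^-_{T+1})-V(S)\le C_\epsilon+\epsilon\operatorname{tr}X_T$, with $C_\epsilon$ independent of $T$ and of the scheme. Therefore

$$(1+\epsilon)\sum_{i\le T}\operatorname{tr}X_i\ge\sum_{i\le T}\Big[\gamma A-\tfrac12\operatorname{tr}R-\tfrac12\gamma^2(tL_i+\delta)\Big]-C_\epsilon.$$

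Take expectations, divide by $T$, and let $T\to\infty$ and then $\epsilon\to0$. The choice $\gamma=A/(Lt+\delta)$ gives

$$\liminf_T\frac1T\sum_{i\le T}\mathbb E\operatorname{tr}X_i\ge\frac{A^2}{2(Lt+\delta)}-\frac{\operatorname{tr}R}2.$$

Summing over the modes and applying Lemma 1 proves (9). ∎

The bound is approached by applying the square-root rule of [10] in the eigenbasis of $R$.

**Theorem 2 (Attainability).** *Let Assumptions (i)–(iv) hold with $\sigma_c=0$, and put $r_j=\min(1,L\sqrt{\lambda_j}/A)$. Include the $j$th vector of an orthonormal eigenbasis of $R$ as a row of $H_i$ whenever $\lfloor ir_j\rfloor>\lfloor(i-1)r_j\rfloor$, and take $G_i=H_i^T$. This completion scheme has load at most $L$, and*

$$\limsup_{\mu\to0}J\le\Gamma(M_e/L+1).$$

*Proof:* The load is $\sum_jr_j\le L$. Recursion (8) is diagonal in the eigenbasis. Put $q=\nu^2/(1-\nu^2)$. We show by induction that the $j$th diagonal entry is at most $(\lambda_j/r_j)(q+\{ir_j\})$.

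Before the combination step, that entry is at most $(\lambda_j/r_j)(q+\{(i-1)r_j\}+r_j)$. Without a transmission, this is the claimed bound. With a transmission, it equals $(\lambda_j/r_j)(q+1+\{ir_j\})$ and is multiplied by $\nu^2$. The claim follows because $\nu^2(q+1)=q$.

The time average of $\{ir_j\}$ is at most $1/2$. Hence

$$\Delta^0\le\mu^2\sigma_v^2\Gamma\sum_j\lambda_j/r_j\le\mu^2\sigma_v^2\Gamma(A^2/L+\operatorname{tr}R),$$

and Lemma 1 applies. ∎

Since $\Gamma\ge\theta/2$, Theorems 1 and 2 place the optimal small-step value of $J$ over ideal links in the interval $\Gamma(M_e/L\pm1)$.

### C. Stochastic Completion Schemes

Theorem 2 sends projections and meets the budget only on average. The next scheme sends at most $L$ plain entries at every iteration, where $L\ge1$ is an integer. Define

$$P=\alpha S+\Big(1-\frac1L\Big)R,\qquad \alpha=\frac AL+\Big(1-\frac1L\Big)\frac{\operatorname{tr}R}A.$$

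At each iteration, draw $L$ indices independently with probabilities $P_{jj}/\operatorname{tr}P$. Let $H_i$ select the distinct indices drawn, and set

$$G_i=PH_i^T(H_iPH_i^T)^{-1}.\tag{14}$$

For $L=1$, entry $j$ is sent with probability proportional to $(R^{1/2})_{jj}$, and the correction is spread along column $j$ of $R^{1/2}$.

**Theorem 3 (Stochastic Schemes).** *Let Assumptions (i)–(iv) hold. Every family of i.i.d. completion schemes of load at most $L$, indexed by $\mu$, satisfies*

$$\liminf_{\mu\to0}J\ge\Gamma_sM_e/L-\theta.\tag{15}$$

*For $\sigma_c=0$, scheme (14) satisfies*

$$\limsup_{\mu\to0}J\le\Gamma_sM_e/L-\theta+2\Gamma_s(1-1/L).\tag{16}$$

*Proof:* For (15), we may restrict to a sequence $\mu\to0$ along which $J$ is bounded. In (8), $\mathbb EX_i$ increases to a limit $X$ that is bounded along this sequence. With $Z=FXF+R\succeq R$, we have $X=\mathbb E[(I-aB_i)Z(I-aB_i)^T]$.

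The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues. Thus

$$\operatorname{tr}(Z^{-1}X)=\mathbb E\|Z^{-1/2}(I-aB_i)Z^{1/2}\|_F^2\ge M-L(1-\nu^2).$$

Since $Z=X+R+O(\mu)$ and $Z^{-1}\preceq R^{-1}$, it follows that $\operatorname{tr}(Z^{-1}R)\le L(1-\nu^2)+O(\mu)$. The Cauchy–Schwarz inequality gives $A^2\le\operatorname{tr}Z\cdot\operatorname{tr}(Z^{-1}R)$, and $\operatorname{tr}X\ge\operatorname{tr}Z-\operatorname{tr}R$. Summing over the modes and applying Lemma 1 gives (15).

For (16), let $\Pi$ be the orthogonal projector onto the span of the drawn columns of $P^{1/2}$. Direct multiplication gives

$$(I-aB_i)P(I-aB_i)^T=P-(1-\nu^2)P^{1/2}\Pi P^{1/2}.\tag{17}$$

Let $W$ be the sum of the $L$ rank-one projectors onto the drawn columns, and let $\bar P=P/\operatorname{tr}P$. Then

$$\mathbb EW=L\bar P,\qquad \mathbb EW^2=L\bar P(I+(L-1)\bar P).$$

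Because $Wz$ lies in the range of $\Pi$, we have $y^T\Pi y\ge2y^TWz-\|Wz\|^2$ for all $y,z$. Taking $z=(I+(L-1)\bar P)^{-1}y$ and then expectations gives $\mathbb E\Pi\succeq L\bar P(I+(L-1)\bar P)^{-1}$. Consequently

$$P^{1/2}(\mathbb E\Pi)P^{1/2}\succeq LP^2\big((\operatorname{tr}P)I+(L-1)P\big)^{-1}\succeq R.$$

The last inequality holds because the matrices commute and

$$LP^2-(L-1)RP=L\alpha PS\succeq L\alpha^2R,\qquad L\alpha^2\ge\frac{A^2}L+2\Big(1-\frac1L\Big)\operatorname{tr}R=\operatorname{tr}P.$$

Put $\bar Z=P/(1-\nu^2)$. By (17),

$$0\preceq\mathbb E[(I-aB_i)\bar Z(I-aB_i)^T]\preceq\bar Z-R.$$

As $\bar Z-R$ commutes with $F$, induction in (8) gives $\mathbb EX_i\preceq\bar Z-R$ for all $i$. Taking traces and applying Lemma 1 proves (16). ∎

### D. Noisy Links

By (5), every correction leaves link noise in the network average, where it persists for about $1/\mu$ iterations. The gains should therefore be small, and we now drop condition (4).

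Fix $\sigma_c>0$ and a balanced selection of rate $\rho$. Put $\bar h=h/(N\rho)$ and

$$\Lambda=\frac32\Big(\frac{K^2\sigma_v^4\bar h}4\Big)^{1/3}\operatorname{tr}R^{1/3},\qquad D=\frac{\bar h\operatorname{tr}R}{2a_2^2}.$$

Let $\Delta^*(\mu)$ be the infimum of $\Delta$ over all gain sequences. The gains may depend on time, on $\mu$ and on the entire selection sequence.

**Theorem 4 (Noisy Links).** *Under Assumptions (i)–(iv), for a balanced selection and $\sigma_c>0$,*

$$\Lambda-2\sqrt{\Lambda D}\le\liminf_{\mu\to0}\frac{\Delta^*(\mu)}\mu\le\limsup_{\mu\to0}\frac{\Delta^*(\mu)}\mu\le\Lambda+N\sqrt{\Lambda D}.\tag{18}$$

*Here $\Lambda$ is proportional to $\sigma_c^{2/3}$ and $\sqrt{\Lambda D}$ to $\sigma_c^{4/3}$, so the bounds agree to leading order as $\sigma_c\to0$. The upper bound is met by*

$$G_i=\frac{\mu\kappa_0}\rho R^{2/3}H_i^T,\qquad \kappa_0=\Big(\frac{K\sigma_v^2}{2\bar h}\Big)^{1/3}.\tag{19}$$

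*Proof:* *Upper bound.* Take $G_i=(\mu/\rho)\kappa H_i^T$, where $\kappa\succ0$ commutes with $R$ and has corresponding eigenvalues $\kappa_j$. Over one period, of length $p$, the matrix $Z=\mathbb EX_{n,i}/\mu$ is mapped to

$$Z+p\mu(\Sigma-WZ-ZW)+O(\mu^2)(1+\|Z\|_F).$$

Here $W=R+a_n\kappa$ and $\Sigma=\sigma_v^2R+h_n\kappa^2/\rho$, with the term $\sigma_v^2R$ omitted for $n=1$.

Let $Z_*$ solve $WZ_*+Z_*W=\Sigma$. For small $\mu$, one period multiplies $\|Z-Z_*\|_F$ by at most $1-p\mu\lambda_{\min}$ and adds $O(\mu^2)$. So $Z$ stays bounded and ends within $O(\mu)$ of $Z_*$. Lemma 1 gives

$$\lim_{\mu\to0}\frac\Delta\mu=\frac{\bar h}2\sum_j\frac{\kappa_j^2}{\lambda_j}+\frac1{2N}\sum_{n\ge2}\sum_j\frac{\sigma_v^2\lambda_j+h_n\kappa_j^2/\rho}{\lambda_j+a_n\kappa_j}.\tag{20}$$

Set $\kappa=\kappa_0R^{2/3}$, drop $\lambda_j$ from the last denominator, and use $\sum_nh_n=Nh$. The result is at most

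$$\frac12\Big(\bar h\kappa_0^2+\frac{K\sigma_v^2}{\kappa_0}\Big)\operatorname{tr}R^{1/3}+\frac{N\bar h\kappa_0}{2a_2}\operatorname{tr}R^{2/3}.$$

The first term equals $\frac32\bar h\kappa_0^2\operatorname{tr}R^{1/3}=\Lambda$. The second is at most $N\sqrt{\Lambda D/3}$, because $(\operatorname{tr}R^{2/3})^2\le\operatorname{tr}R^{1/3}\operatorname{tr}R$.

*Lower bound, step 1: splitting the link cost.* We may assume $\Delta<\infty$. Let $\Omega=(I-F^2)^{-1}\succeq(2\mu R)^{-1}$. By (5),

$$\operatorname{tr}(\Omega X_{1,i})-\operatorname{tr}(\Omega X_{1,i-1})=h\operatorname{tr}(G_i^T\Omega G_i)-\operatorname{tr}X_{1,i-1}.$$

Summation gives

$$\sum_{i\le T}\operatorname{tr}X_{1,i}\ge\frac h{2\mu}\sum_{i\le T}\|S^{-1}G_i\|_F^2-\operatorname{tr}(\Omega X_{1,T}).\tag{21}$$

Fix a block length $b$ that is a multiple of the period. The time averages of $\mathbb E\operatorname{tr}X_{1,i}$ are bounded. Hence the expectation of the last term in (21) is bounded along some sequence of multiples of $b$. We let $T\to\infty$ along that sequence.

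Put $\omega_n=\bar h/(2Ka_n)$, so that $\rho\sum_{n\ge2}\omega_n=h/2$. For $n\ge2$, let $Z_{n,i}$ be $X_{n,i}/\mu$ computed without the last term of (6). By Lemma 1 and (21), $N\Delta/\mu$ is at least the sum over $n\ge2$ of the lower time averages of $\mathbb E\ell_{n,i}$, where

$$\ell_{n,i}=\operatorname{tr}Z_{n,i}+\frac{\rho\omega_n}{\mu^2}\|S^{-1}G_i\|_F^2.$$

*Step 2: one block.* Fix $n$ and drop it from the notation. Fix $\epsilon>0$ and $\tau\in(0,1)$, and put $\gamma=\omega\sigma_v^2/(2a^2)$. Consider a block of $b$ iterations that takes $Z$ to $Z'$. With sums running over the block, define

$$P=(Z+\epsilon I)^{-1},\qquad P'=(Z'+\epsilon I)^{-1},\qquad g^2=\sum_i\|G_i\|_F^2,$$

$$d=\Big\|\frac1b\sum_iH_i^TH_i-\rho I\Big\|,\qquad \mathcal Q=\sum_i\ell_i-\frac\gamma\mu(\operatorname{tr}P'-\operatorname{tr}P).$$

We claim that, as $\mu\to0$,

$$\frac{\mathcal Q}b\ge\frac32\big((1-\tau)\gamma\sigma_v^2\big)^{1/3}\operatorname{tr}R^{1/3}-\frac{2\gamma\operatorname{tr}R}{\tau\sigma_v^2}-\frac{\gamma\sigma_v^2\operatorname{tr}R}{2\rho\epsilon^2}\,d-o(1).\tag{22}$$

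All error terms in this step may depend on $b$ and $\epsilon$, but they are uniform in $Z$, the gains and the selections.

If $g^2>\mu^{1/2}$, then $\mathcal Q\ge\rho\omega\mu^{-3/2}/\lambda_{\max}-\gamma M/(\mu\epsilon)\to\infty$, and (22) holds.

Suppose $g^2\le\mu^{1/2}$. The transition matrices within the block are then $I+o(1)$, so $\operatorname{tr}Z_i\ge(1-o(1))\operatorname{tr}Z$ throughout it. Moreover $Z'=\Phi Z\Phi^T+\Psi$, where

$$\Phi=I-W+O(g^2+\mu^2),\qquad W=b\mu R+a\sum_iG_iH_i,\qquad \Psi=b\mu\sigma_v^2R+O(g^2+\mu^2).$$

To expand $P'$ uniformly in $Z$, write $Z'+\epsilon I=\Phi(Z+\epsilon I+\Theta)\Phi^T$, with

$$\Theta=\Phi^{-1}(\Psi+\epsilon I)\Phi^{-T}-\epsilon I=b\mu\sigma_v^2R+\epsilon(W+W^T)+O(g^2+\mu^2).$$

Since $\|P\|\le1/\epsilon$, inversion gives

$$\operatorname{tr}P'-\operatorname{tr}P=2\operatorname{tr}(\hat PW)-b\mu\sigma_v^2\operatorname{tr}(P^2R)+O(g^2+\mu^2),\tag{23}$$

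where $\hat P=P-\epsilon P^2$. Note that $0\preceq\hat P\preceq P$ and $\hat P^2\preceq P^2$.

The remainder in (23) contributes $O(g^2/\mu+\mu)$ to $\mathcal Q$. Up to $O(\mu)$, this is absorbed by a fraction $O(\mu)$ of the gain terms in $\sum_i\ell_i$. Completing the square in $S^{-1}G_i$ gives

$$(1-O(\mu))\frac{\rho\omega}{\mu^2}\|S^{-1}G_i\|_F^2-\frac{2a\gamma}\mu\operatorname{tr}(\hat PG_iH_i)\ge-\frac{\gamma\sigma_v^2}{2\rho}\|S\hat PH_i^T\|_F^2-O(\mu).$$

Furthermore,

$$\sum_i\|S\hat PH_i^T\|_F^2\le b(\rho+d)\operatorname{tr}(P^2R),\qquad \operatorname{tr}(P^2R)\le\epsilon^{-2}\operatorname{tr}R.$$

Collecting terms,

$$\frac{\mathcal Q}b\ge(1-o(1))\operatorname{tr}Z+\frac{\gamma\sigma_v^2}2\operatorname{tr}(P^2R)-2\gamma\operatorname{tr}(PR)-\frac{\gamma\sigma_v^2\operatorname{tr}R}{2\rho\epsilon^2}\,d-o(1).\tag{24}$$

Now use $2P\preceq\frac12\tau\sigma_v^2P^2+\frac2{\tau\sigma_v^2}I$, and work in an eigenbasis of $Z$. Let $z_j$ be the eigenvalues of $Z$ and $r_j$ the diagonal entries of $R$ in that basis. With $m=(1-\tau)\gamma\sigma_v^2$, the arithmetic–geometric mean inequality gives

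$$(1-o(1))z_j+\frac{mr_j}{2(z_j+\epsilon)^2}\ge\frac32(mr_j)^{1/3}-\epsilon-o(1).$$

Concavity gives $\sum_jr_j^{1/3}\ge\operatorname{tr}R^{1/3}$. This proves (22) with one correction: a further term $M\epsilon$ must be subtracted on its right-hand side. We use (22) only in this corrected form.

*Step 3: summation.* The potential terms in $\mathcal Q$ telescope over the blocks, and their total is bounded by $\gamma M/(\mu\epsilon)$ in absolute value. They therefore vanish from the time average. The law of large numbers gives $\mathbb Ed\to0$ as $b\to\infty$.

Take expectations, and let $T\to\infty$, $\mu\to0$, $b\to\infty$ and $\epsilon\to0$, in that order. Uniformity in the gains gives

$$\liminf_{\mu\to0}\frac{\Delta^*}\mu\ge\frac1N\sum_{n\ge2}\Big[\frac32\big((1-\tau)\gamma_n\sigma_v^2\big)^{1/3}\operatorname{tr}R^{1/3}-\frac{\omega_n\operatorname{tr}R}{\tau a_n^2}\Big]\ge(1-\tau)\Lambda-\frac D\tau.$$

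The last step uses $\gamma_n\sigma_v^2=\bar h\sigma_v^4/(4Ka_n^3)$ and $\sum_n\omega_n=N\bar h/2$. If $D<\Lambda$, take $\tau=\sqrt{D/\Lambda}$. Otherwise the lower bound in (18) is negative and follows from $\Delta\ge0$. ∎

## IV. DETAILED COMPARISON WITH PDLMS

Assume that $L$ divides $M$, and consider ideal links first. For PDLMS with $F=I$, recursion (8) is exponentially stable in expectation, so its steady state is continuous at $\mu=0$. Its $j$th diagonal entry grows by $R_{jj}$ per iteration and is multiplied by $\nu^2$ whenever entry $j$ is sent. Averaging this scalar recursion and applying Lemma 1 gives

$$\lim_{\mu\to0}J=\begin{cases}\Gamma M/L-\theta/2,&\text{sequential selection},\\ \Gamma_sM/L-\theta,&\text{stochastic selection}.\end{cases}\tag{25}$$

These are exactly the lower bounds of Theorems 1 and 3 with $M$ in place of $M_e$. For white regressors $M_e=M$. As $\mu\to0$, sequential PDLMS is then optimal among all completion schemes, and stochastic PDLMS is optimal among the i.i.d. ones. For correlated regressors, the available improvement is the factor $M/M_e$, to leading order when $L\ll M_e$.

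Over noisy links, (21) shows that PDLMS with fixed weights has

$$\Delta\ge\frac{h\rho\operatorname{tr}R^{-1}}{2N\mu}.$$

This term grows with $L$ and diverges as $\mu\to0$, in agreement with the behavior reported in [9]. Theorem 4 shows that both effects can be avoided: the optimal excess is of order $\mu$, and its leading term decreases as $L^{-1/3}$.

Rescaling the weights recovers only part of this gain. Multiplying all off-diagonal PDLMS weights by $\mu\kappa/\rho$ gives (20) with a scalar $\kappa$. As $\sigma_c\to0$, the minimum of (20) over $\kappa$ tends to zero, which forces $\kappa\to\infty$. The minimum is therefore asymptotic to

$$\min_{\kappa>0}\frac12\Big(\bar h\kappa^2\operatorname{tr}R^{-1}+\frac{K\sigma_v^2\operatorname{tr}R}\kappa\Big)=\Lambda\cdot\frac{(\operatorname{tr}R)^{2/3}(\operatorname{tr}R^{-1})^{1/3}}{\operatorname{tr}R^{1/3}}.\tag{26}$$

By Hölder's inequality the last factor is at least one, with equality only for white regressors. It is unbounded already for $M=2$.

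## V. NUMERICAL EXAMPLES

The following values are evaluations of the formulas above, not simulations.

*Equicorrelated regressors.* Let $M=64$, with unit variances and pairwise correlation $0.99$. Then $M_e\approx3.18$. On the complete graph with uniform weights, ideal links and $L=1$, the small-step values are:

| Scheme | $J/\theta$ |
|---|---|
| Stochastic PDLMS | 63 |
| Sequential PDLMS | 31.5 |
| Entry scheme (14), optimal among i.i.d. completion schemes | 2.18 |
| Lower bound for all completion schemes | 1.09 |

Over noisy links, the factor in (26) is about $16.8$.

*Decaying spectrum.* If $\lambda_j=j^{-2}$, then $M_e\sim(6/\pi^2)\log^2M$. For fixed $L$, the optimal excess over ideal links grows as $\log^2M$, while that of PDLMS grows as $M$. The factor in (26) has order $M^{2/3}$.

*Rings.* On a ring with $N\ge3$ and weights $1/3$, we have $\Gamma_s\ge K/2=(N^2-1)/(8N)$. Hence $\Gamma/\Gamma_s\ge1-4/(N+1)$. On a large ring with $L\ll M_e$, the entry scheme (14) is thus nearly optimal among all completion schemes. On any graph its leading term is within the factor $\Gamma_s/\Gamma\le2$ of the optimum.

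## VI. CONCLUSION

For homogeneous data, symmetric weights and a common linear memoryless combination rule, we determined how far the small-step excess MSD of PDLMS can be lowered. Over ideal links, completing the missing entries replaces $M$ by $M_e$ to leading order when $L\ll M_e$, and no completion scheme does better. Over links with small noise and balanced selection, the optimum is governed by $\operatorname{tr}R^{1/3}$ and improves with the number of entries sent. The constructions require knowledge of $R$. Node-dependent selections, combination rules with memory, and the exact optimum at large link noise remain open.

## REFERENCES

[1] F. S. Cattivelli and A. H. Sayed, "Diffusion LMS strategies for distributed estimation," *IEEE Trans. Signal Process.*, vol. 58, pp. 1035–1048, 2010.

[2] A. H. Sayed, "Diffusion adaptation over networks," arXiv:1205.4220.

[3] A. Khalili, M. A. Tinati, A. Rastegarnia, and J. A. Chambers, "Steady-state analysis of diffusion LMS adaptive networks with noisy links," *IEEE Trans. Signal Process.*, vol. 60, pp. 974–979, 2012.

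[4] X. Zhao, S.-Y. Tu, and A. H. Sayed, "Diffusion adaptation over networks under imperfect information exchange and non-stationary data," *IEEE Trans. Signal Process.*, vol. 60, pp. 3460–3475, 2012.

[5] S. Kar, J. M. F. Moura, and K. Ramanan, "Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication," arXiv:0809.0009.

[6] M. O. Sayin and S. S. Kozat, "Compressive diffusion strategies over distributed networks for reduced communication load," *IEEE Trans. Signal Process.*, vol. 62, pp. 5308–5323, 2014.

[7] S. Chouvardas, K. Slavakis, and S. Theodoridis, "Trading off complexity with communication costs in distributed adaptive learning via Krylov subspaces for dimensionality reduction," *IEEE J. Sel. Topics Signal Process.*, vol. 7, pp. 257–273, 2013.

[8] R. Arablouei, S. Werner, Y.-F. Huang, and K. Doğançay, "Distributed least mean-square estimation with partial diffusion," *IEEE Trans. Signal Process.*, vol. 62, pp. 472–484, 2014.

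[9] V. Vahidpour, A. Rastegarnia, A. Khalili, W. M. Bazzi, and S. Sanei, "Analysis of partial diffusion LMS for adaptive estimation over networks with noisy links," *IEEE Trans. Netw. Sci. Eng.*, vol. 5, 2018. An earlier version is arXiv:1511.09044.

[10] M. H. Ammar and J. W. Wong, "The design of teletext broadcast cycles," *Performance Evaluation*, vol. 5, 1985.

[11] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, 2018.

[12] R. V. Ramakanth, V. Tripathi, and E. Modiano, "Monitoring correlated sources: AoI-based scheduling is nearly optimal," arXiv:2312.16813.

[13] "Remote fusion estimation of correlated Wiener processes: Age versus memory," arXiv:2612.44280.

[14] R. M. Gower and P. Richtárik, "Randomized iterative methods for linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

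[15] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber, "Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations," arXiv:2207.06503.

[16] M. Safaryan, F. Hanzely, and P. Richtárik, "Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization," in *Proc. NeurIPS*, 2021.
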